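# Hiding the Plateau: The Gradient Complexity of Bounded Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for stochastic gradient methods often assume that the loss is bounded on the whole parameter space. The standard lower bounds for randomized algorithms do not cover this assumption, because their hard functions grow at infinity. We close this gap with a periodic hard loss. Consider a smooth, $g$-Lipschitz, $\delta$-non-convex average $f$ of $n$ functions, with $|f|\le B$ and gradient variance at most $\sigma^2$, and put $T=\delta B/\epsilon^2$. If $T\ge C$ and $g\ge C\epsilon\sqrt{\log T}$ for an absolute constant $C$, the dimension-free complexity of reaching $\|\nabla f\|\le\epsilon$ is
$$\Theta\big(T\min\{n,\,1+\sigma^2/\epsilon^2\}\big).$$
The rate does not involve the smoothness constant, and gradient *ascent* attains it. Our lower bound holds in polynomial dimension and extends to mean-squared and higher order smoothness. We also give a general reduction, in exponential dimension, that turns any hard family whose gradients point outward on a spherical shell into a bounded one.

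## 1 Introduction

Training with small batches means working with noisy gradients. Zhang *et al.* [2019] control the noise with a proximal regularizer. Their method, TRSGD, is analyzed for a loss that is $\ell$-smooth, $g$-Lipschitz, $\delta$-non-convex and bounded by $B$ in absolute value. Their Theorem 2 gives gradient norm $\epsilon$ after $O(\ell^3B(\sigma^2+g^2)\epsilon^{-4})$ calls with batch size one. We ask how far any algorithm can improve this guarantee under the same assumptions.

The $\Omega(\epsilon^{-4})$ bound of Arjevani *et al.* [2023] does not answer the question. Like the bounds of Carmon *et al.* [2020], it starts from a bounded chain function. That function is hard for zero-respecting methods, which only use coordinates that have appeared in a gradient. A randomized algorithm solves it with no queries, since a distant random point is nearly stationary. To exclude this shortcut, these works add a quadratic term. Recent Lipschitz constructions use a term of linear growth instead [Liu and Wu, 2026; Xia and Yuan, 2026]. In both cases the loss becomes unbounded.

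The same gap affects other analyses that assume bounded values [Ge *et al.*, 2015; Levy *et al.*, 2021]. We know of no earlier $\Omega(\epsilon^{-4})$ bound for bounded losses that holds against all randomized algorithms. Our contributions are:

- We determine the complexity under the assumptions of TRSGD up to absolute constants, whenever $T=\delta B/\epsilon^2\ge C$ and $g\ge C\epsilon\sqrt{\log T}$ (Theorems 1 and 2). For fixed problem parameters this covers all small $\epsilon$.
- We show that the optimal rates of variance reduced methods and of $p$-th order methods remain optimal for bounded losses (Theorem 3).
- We construct a random map from Euclidean space to a sphere whose singular points cannot be found within a given query budget. It transfers lower bounds to bounded losses without using any chain structure (Theorem 4).

Several ingredients have precedents. Hollender and Zampetakis [2023] use a periodic function in the plane to prove an $\Omega(1/\epsilon)$ bound for deterministic algorithms. Placing the noise on the next link of a chain is due to Arjevani *et al.* [2023], and a split of a chain into a large part and a bounded part appears in [Wu *et al.*, 2026]. The nested tail norms in Lemma 3 are the device of Liu and Wu [2026]; see also [Li and Pan, 2026]. Lemma 6 discretizes the parallel transport map of Terng and Thorbergsson [1995]. The new element is the hiding of a bounded function from queries of unlimited norm.

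Section 2 fixes the model. Section 3 proves the matching bounds, Section 4 gives the general reduction, and Section 5 concludes.

## 2 Preliminary

The loss is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with differentiable $f_i$. A point is $\epsilon$-stationary if $\|\nabla f(w)\|\le\epsilon$. (Zhang *et al.* write $\epsilon$ for the squared norm.) We use their three assumptions.

**Assumption 1.** The gradient of $f$ is $\ell$-Lipschitz, $f$ is $g$-Lipschitz, and $|f|\le B$ on $\mathbb R^d$.

**Assumption 2** ($\delta$-non-convex, $0<\delta\le\ell$)**.** For all $x,y$, we have $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle-\frac\delta2\|x-y\|^2$.

**Assumption 3** (Bounded variance)**.** For all $w$, we have $\frac1n\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma^2$.

A *call* is a pair $(i,w)$. It returns the value and all existing derivatives of $f_i$ at $w$. An algorithm may randomize, choose both $i$ and $w$ adaptively, and output any point. Every batch size is therefore allowed.

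The *complexity* of a class is the least number of calls that yields an $\epsilon$-stationary point with probability at least $2/3$, for every member in every dimension. We write
$$T=\frac{\delta B}{\epsilon^2},\qquad S=\min\Big\{n,\ 1+\frac{\sigma^2}{\epsilon^2}\Big\}.$$

An integer $p\ge1$ denotes the order of smoothness. The constants $c,C$ and those in $O(\cdot)$ depend only on $p$, and $p=1$ in Theorem 2. The bound $\|\nabla^qF\|\le C$ means that the derivative of order $q-1$ is $C$-Lipschitz in operator norm. We write $z_{>j}$ for the coordinates of $z$ after the $j$-th, padded with zeros when needed. Finally, $\chi$ is a fixed nondecreasing $C^\infty$ function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## 3 Analysis

We first prove the upper bound. We then explain the obstacle to a lower bound, build the hard loss, and scale it.

### 3.1 Stochastic Gradient Ascent

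Assumption 2 is the descent lemma for $-f$, and Assumption 1 bounds $-f$ from below. The usual SGD analysis [Ghadimi and Lan, 2013] therefore applies to $-f$, with $\delta$ in place of $\ell$.

**Lemma 1.** *Let $w_{t+1}=w_t+\eta\nabla f_{i_t}(w_t)$, with independent uniform indices $i_t$ and $\eta\le1/\delta$. Under Assumptions 1–3,*
$$\frac1K\sum_{t=0}^{K-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4B}{\eta K}+\delta\eta\sigma^2.\tag{1}$$

*Proof:* Assumptions 2 and 3 give
$$\mathbb E[f(w_{t+1})\mid w_t]-f(w_t)\ge\Big(\eta-\frac{\delta\eta^2}2\Big)\|\nabla f(w_t)\|^2-\frac{\delta\eta^2\sigma^2}2.$$
The coefficient in parentheses is at least $\eta/2$. Sum over $t$ and use $|f|\le B$. □

**Theorem 1.** *Under Assumptions 1–3 with $T\ge1$, the complexity is $O(TS)$.*

*Proof:* Take $1/\eta=\delta(1+6\sigma^2/\epsilon^2)$ and $K=\lceil24B/(\eta\epsilon^2)\rceil$. The right side of (1) is at most $\epsilon^2/3$, so a uniformly chosen iterate succeeds by Markov's inequality. With full gradients the same argument applies with $\sigma=0$ and uses $n\lceil24T\rceil$ calls. □

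### 3.2 Intuition: A Bounded Loss Has a Plateau

This subsection is informal. A classical hard function is a chain in hidden coordinates $z_b=\langle u_b,w\rangle$. The coordinate $z_b$ stays small until the algorithm learns $u_b$, provided $\|w\|$ is not too large. A huge query makes all coordinates large at once and lands on a plateau.

We replace $\langle u_b,w\rangle$ by a sum of many small sine waves with hidden phases. At a typical point, however distant, this sum is close to zero and its gradient has constant norm.

Unlike a linear function, the sum has critical points, and an algorithm that learns the phases can reach them. When it does, we restart the chain just after the affected coordinate. The restart happens over such a long distance that its contribution to the gradient is negligible.

### 3.3 A Periodic Loss

Fix integers $N\ge2$ and $\lambda\ge1$, and let $k=\lambda^{2p}N^6$. For $x\in\mathbb R^k$ define
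$$Z(x)=\frac1{\lambda\sqrt k}\sum_{a=1}^k\sin(\lambda x_a),\qquad V(x)=\|\nabla Z(x)\|^2=\frac1k\sum_{a=1}^k\cos^2(\lambda x_a),$$
and $\beta(x)=\chi(3-8V(x))$. Call $x$ *quiet* if $|Z(x)|<1$ and $V(x)>3/8$. The quiet points form an open set on which $\beta=0$.

**Lemma 2.** *The following hold.*

*(a) $\|\nabla Z\|\le1$, and $\|\nabla Z(x)\|\ge1/2$ unless $\beta(x)=1$.*

*(b) $\|\nabla^qZ\|\le N^{-3}$ for $2\le q\le p+1$, and $\|\nabla^q\beta\|=O(N^{-3})$ for $1\le q\le p+1$.*

*(c) If $s$ is uniform on $[0,2\pi/\lambda)^k$, then for every fixed $x$, the point $x-s$ is quiet with probability at least $1-3e^{-\lambda^2/2}$.*

*Proof:* Part (a) is immediate. For $q\ge2$ the derivative tensors are diagonal, so $\|\nabla^qZ\|\le\lambda^{q-1}/\sqrt k$ and $\|\nabla^qV\|\le2^{q-1}\lambda^q/k$. Also $\|\nabla V\|\le\lambda/\sqrt k$. The chain rule gives (b). Hoeffding's inequality bounds the failure probability in (c) by $2e^{-\lambda^2/2}+e^{-k/32}$, and $k\ge64\lambda^2$. □

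The next function has a small gradient only if a large coordinate is followed entirely by small ones, or all coordinates are small. Put $\kappa=\sqrt{\log N}$ if $p=1$ and $\kappa=\sqrt N$ otherwise.

**Lemma 3.** *For each $1\le m\le N$ there is $M:\mathbb R^m\to\mathbb R$ with the following properties.*

*(a) $|M|=O(N)$, $\|\nabla M\|=O(\kappa)$, and $\|\nabla^qM\|=O(1)$ for $2\le q\le p+1$.*

*(b) $\partial_bM(z)\ge0$, with equality if $|z_b|\le1$.*

*(c) If $\|\nabla M(z)\|<1/4$, there is $j\in\{0,\dots,m\}$ such that $|z_b|\le2$ for all $b>j$, and either $j=0$ or $|z_j|\ge5$.*

*Proof:* For $p\ge2$ take
$$M(z)=\sum_b\int_0^{z_b}\chi(|s|-1)\,\chi(6-|s|)\,ds.$$
Parts (a) and (b) are clear. Since $\partial_bM=1$ when $2\le|z_b|\le5$, part (c) holds with $j$ the last index such that $|z_j|>2$, or $j=0$ if there is none.

Now let $p=1$. Put $H=\lceil\log_2(64N)\rceil$ and $\Lambda=\sqrt{5H}$. Let $\omega(\rho)=\int_0^\rho\min\{s,\Lambda\}\,ds$. For $u\in\mathbb R^m$ and $0\le j\le m$ define
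$$y=(u-\mathbf 1)_+,\qquad\rho_j=\|y_{>j}\|,\qquad\phi_j(u)=18j+\omega(\rho_j).$$
The gradient of $\phi_j$ is the projection of $y_{>j}$ onto the ball of radius $\Lambda$, so it is 1-Lipschitz. Set
$$\Phi(z)=\max_u\Big\{\min_j\phi_j(u)-\|u-z\|^2\Big\}\in[0,18N].$$

Up to sign, this is a Moreau envelope of a 1-weakly convex function. We use its standard properties (see [Davis and Drusvyatskiy, 2019]). The maximizer $u$ is unique and 2-Lipschitz in $z$, and
$$\nabla\Phi(z)=2(u-z)\in\operatorname{conv}\{\nabla\phi_j(u):j\text{ active}\},\tag{2}$$
where an index is active if it attains the minimum at $u$. Thus $\nabla\Phi$ is nonnegative, 6-Lipschitz, and of norm at most $\Lambda$. If $z_b\le1$, then $0\le2(u_b-z_b)\le(u_b-1)_+\le u_b-z_b$, so $\partial_b\Phi(z)=0$.

We claim that $\|\nabla\Phi(z)\|\ge1/4$ if every active $j$ has $\rho_j\ge1$. Such an index satisfies $\rho_j/2\le\omega(\rho_j)\le18N$, so $\rho_j<2^H$.

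For each $a\in\{0,\dots,H-1\}$ such that some $\rho_j$ lies in $[2^a,2^{a+1})$, let $j_a$ be the largest such $j$, and put $v_a=y_{>j_a}/\rho_{j_a}$. Then $\langle v_a,v_{a'}\rangle\le2^{1-|a-a'|}$, which gives $\|\sum_av_a\|^2\le5H=\Lambda^2$. Let $v_*$ be the $v_a$ with the smallest $a$. The vector $v=v_*+\Lambda^{-1}\sum_av_a$ has norm at most 2.

An active $j$ with $\rho_j\in[2^a,2^{a+1})$ satisfies
$$\langle y_{>j},v_*\rangle\ge1,\qquad\langle y_{>j},v_a\rangle=\rho_{j_a}\ge\rho_j/2.$$
All vectors here are nonnegative. Using the first inequality when $\rho_j\le\Lambda$ and the second otherwise, we get $\langle\nabla\phi_j(u),v\rangle\ge1/2$. By (2), the claim follows.

Hence if $\|\nabla\Phi(z)\|<1/4$, some active $j$ has $\rho_j<1$, and $z_b\le u_b<2$ for $b>j$. If $j\ge1$, comparison with $\phi_{j-1}$ gives $18\le\omega(\rho_{j-1})-\omega(\rho_j)\le y_j^2/2$. So $u_j\ge7$ and $z_j\ge5$.

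Finally put $M(z)=\Phi(z)-\Phi(-z)$. Parts (a) and (b) follow. Its gradient is the sum of the nonnegative vectors $\nabla\Phi(z)$ and $\nabla\Phi(-z)$. If the sum has norm below $1/4$, so do both terms, and the larger of their two indices satisfies (c). □

By Lemma 3(b), $M$ reveals nothing about a small coordinate. New coordinates are revealed by *links*. For $z\in\mathbb R^N$ and $0\le j<b\le N$ let
$$\Gamma_{jb}(z)=o_{jb}(z)\;\chi\Big(1-\sum_{b'\ge b}\chi(|z_{b'}|-2)^2\Big)\arctan z_b,$$
where $o_{j,j+1}=1$ and $o_{jb}=\chi(|z_{b-1}|-4)$ for $b\ge j+2$. We need three facts.

- **(L1)** Each link and its derivatives up to order $p+1$ are $O(1)$. Indeed, the middle factor composes a coordinatewise map with $e\mapsto\chi(1-\|e\|^2)$, and both have derivative bounds independent of the dimension.
- **(L2)** For fixed $j$, the links have disjoint closed supports. If $b<b'$, then $|z_{b'-1}|\le3$ on the support of $\Gamma_{jb}$, while $|z_{b'-1}|\ge4$ on that of $\Gamma_{jb'}$.
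- **(L3)** If $|z_b|\le2$, every link has a nonnegative derivative in $z_b$, because only the arctangent contributes.

Fix an absolute constant $\gamma\in(0,1/2]$ with $\gamma\|\nabla\Gamma_{jb}\|\le1/16$ for all $j,b$.

We now assemble the loss. Split $w=(x_1,\dots,x_N)$ into blocks in $\mathbb R^k$, and draw independent shifts $s_b$ as in Lemma 2(c). Block $b$ is quiet if $x_b-s_b$ is quiet. Put
$$z_b=Z(x_b-s_b),\qquad\beta_b=\beta(x_b-s_b),\qquad\tau=\sum_{j=1}^N\chi\Big(\sum_{b\ge j}\beta_b\Big).$$
The number $\tau$ marks where the chain restarts.

Let $\nu\in[1,n]$ be such that $n/\nu$ is an integer. Draw independent uniform subsets $A_1,\dots,A_N$ of $\{1,\dots,n\}$ of size $n/\nu$, and put $\xi_{ib}=\nu\,\mathbf 1\{i\in A_b\}$. With $\psi(s)=\chi(2-2|s|)$, define
$$F_i(w)=\sum_{j=0}^{N-1}\psi(\tau-j)\Big[M(z_{>j})+\gamma\sum_{b>j}\xi_{ib}\,\Gamma_{jb}(z)\Big].\tag{3}$$
Here $M(z_{>j})$ uses Lemma 3 with $m=N-j$. At most two weights $\psi(\tau-j)$ are nonzero at any point. Each $F_i$ is periodic in every coordinate. The average $F=\frac1n\sum_iF_i$ is (3) with every $\xi_{ib}$ replaced by 1.

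**Lemma 4.** *There are constants $N_0$ and $C_0\ge1\ge c_0>0$ such that the following hold for $N\ge N_0$ and all shifts and subsets.*

*(a) $|F|\le C_0N$, $\|\nabla F\|\le C_0\kappa$, and $\|\nabla^qF\|\le C_0$ for $2\le q\le p+1$.*

*(b) For all $w,w'$,*
$$\frac1n\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le C_0^2(\nu-1),\qquad\frac1n\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le C_0^2\nu\|w-w'\|^2.$$

*(c) If block $N$ is quiet at $w$, then $\|\nabla F(w)\|\ge c_0$.*

*Proof:* (a) The map $w\mapsto z$ acts blockwise. By Lemma 2 it is 1-Lipschitz, and its derivatives of orders $2$ to $p+1$ are $O(N^{-3})$. The derivatives of each sum $\sum_{b\ge j}\beta_b$, of orders $1$ to $p+1$, are $O(N^{-5/2})$. Those of $\tau$ are therefore $O(N^{-3/2})$.

Write $F=G(z,\tau)$. By Lemma 3, (L1) and (L2), we have $|G|=O(N)$ and $\|\nabla_zG\|=O(\kappa)$. Higher derivatives in $z$ alone are $O(1)$, and derivatives involving $\tau$ are $O(N)$. The chain rule proves (a).

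(b) We have $F_i-F=\gamma\sum_b(\xi_{ib}-1)E_b$, where $E_b=\sum_{j<b}\psi(\tau-j)\Gamma_{jb}(z)$. Near any $w$, at most three of the $E_b$ are not identically zero, by (L2). Each has first and second derivatives $O(1)$. Since $\frac1n\sum_i(\xi_{ib}-1)^2=\nu-1$, the gradients and Hessians of $F_i-F$ at $w$ have mean squared norm $O(\nu-1)$. This proves the first inequality. For the second, integrate the Hessians from $w$ to $w'$ and use (a).

(c) Since $\beta_N=0$, we have $\tau\le N-1$. Let $j\le N-1$ be an integer nearest to $\tau$, so that $\psi(\tau-j)=1$. If $\beta_b=1$, then $\tau\ge b$ and hence $j\ge b$. By Lemma 2(a), every block after $j$ has $\|\nabla Z\|\ge1/2$. Thus
$$\|\nabla F(w)\|\ge\tfrac12\|(\nabla_zG)_{>j}\|-O(N^{-1/2}).\tag{4}$$

All copies of $M$ contribute nonnegative vectors to $\nabla_zG$, and the links contribute a vector of norm at most $1/8$. So if $\|\nabla M(z_{>j})\|\ge1/4$, then $\|(\nabla_zG)_{>j}\|\ge1/8$.

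Otherwise Lemma 3(c) gives $b>j$ such that $|z_{b'}|\le2$ for all $b'\ge b$, and either $b=j+1$ or $|z_{b-1}|\ge5$. We have $b\le N$ because $j<N$ and $|z_N|<1$. The first two factors of $\Gamma_{jb}$ equal 1, so Lemma 3(b) and (L3) give $\partial_{z_b}G\ge\gamma/5$.

In both cases (4) is at least $\gamma/10-O(N^{-1/2})$, which exceeds $\gamma/20$ for large $N$. □

**Lemma 5.** *Let $N\ge N_0$, $Q=\lfloor N\nu/20\rfloor$ and $\lambda=\lceil\sqrt{2\log(30N(Q+1))}\rceil$. Any algorithm making at most $Q$ calls to (3) outputs a point with $\|\nabla F\|\ge c_0$ with probability at least $7/10$, over the instance and its own coins.*

*Proof:* We run the algorithm against a surrogate oracle with a counter $r$, initially 0. On a call $(i,w)$, the oracle uses (3) with $\beta_b$ and $z_b$ replaced by zero for all $b>r$, except in the factor $\arctan z_{r+1}$. It then increases $r$ by one if $r<N$ and $i\in A_{r+1}$.

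Suppose all blocks after $r$ are quiet at $w$. On a neighborhood of $w$ we have $\tau\le r$, so only $j\le r$ contributes to (3). The links with $b\ge r+2$ vanish there. The copies of $M$ and the cutoffs do not depend on $z_{>r}$. Hence the surrogate answer is the true answer.

A surrogate answer involves $s_b$ only if the counter is at least $b$ after the call. So any point chosen while $r<b$ is chosen independently of $s_b$. Apply Lemma 2(c) and a union bound over the blocks, the calls and the output. With probability at least $9/10$, all blocks after the counter are quiet at all of these points. On this event the true and surrogate runs coincide, by induction.

It remains to bound the counter. Stage $b$ consists of the calls made while $r=b-1$. Call it *short* if it is completed in fewer than $\nu/10$ calls. Condition on all randomness except $A_b$. Until stage $b$ is completed, the run follows the fixed sequence that it would follow if $A_b$ were empty. Each index in that sequence lies in $A_b$ with probability $1/\nu$. So the stage is short with probability at most $1/10$.

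Reaching $r=N$ within $Q$ calls requires at least $N/2$ short stages. By Markov's inequality this has probability at most $1/5$. Thus, with probability at least $7/10$, the runs coincide and block $N$ is quiet at the output. Apply Lemma 4(c). □

### 3.4 Lower Bounds

We finish by scaling (3).

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if $T\ge C$ and $g\ge C\epsilon\sqrt{\log T}$, the complexity under Assumptions 1–3 is at least $cTS$. The hard losses are periodic in every coordinate and have dimension $O(T^7\log(TS))$.*

*Proof:* Take $p=1$ and $f_i(w)=\theta\varrho\,F_i(w/\varrho)$, where
$$\theta=\frac{2\epsilon}{c_0},\qquad\varrho=\frac{C_0\theta}\delta,\qquad N=\Big\lfloor\frac B{C_0\theta\varrho}\Big\rfloor.$$
For large $C$ we have $N_0\le N\le T$ and $N=\Theta(T)$. Let $\nu^*=\min\{n,1+\sigma^2/(C_0\theta)^2\}$ and $\nu=n/\lceil n/\nu^*\rceil$. Then $\nu^*/2\le\nu\le\nu^*$, so $\nu=\Theta(S)$.

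By Lemma 4, $|f|\le B$, $\|\nabla f\|\le C_0\theta\sqrt{\log N}\le g$, and the variance is at most $\sigma^2$. The gradient is $\delta$-Lipschitz, which gives both $\ell$-smoothness and Assumption 2.

By Lemma 5, an algorithm with at most $N\nu/20$ calls has $\|\nabla f\|\ge2\epsilon$ at its output with probability at least $7/10$. By averaging, the same holds for some fixed instance. The dimension is $Nk=N^7\lambda^2$. □

**Theorem 3.** *(a) Consider losses with $|f|\le B$ that satisfy Assumption 3 and*
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le\bar L^2\|w-w'\|^2.$$
*If $\bar LB/\epsilon^2\ge C\sqrt S$, their complexity is at least $c\sqrt S\,\bar LB/\epsilon^2$.*

*(b) Consider losses with $n=1$, $|f|\le B$, and an $L$-Lipschitz derivative of order $p$. If $BL^{1/p}\epsilon^{-(p+1)/p}\ge C$, their complexity is at least $c\,BL^{1/p}\epsilon^{-(p+1)/p}$.*

*Proof:* Repeat the preceding proof with the same formulas for $\theta$, $N$ and $\nu$. For (a), take $p=1$ and $\varrho=C_0\theta\sqrt\nu/\bar L$, and use Lemma 4(b). For (b), we have $\nu=1$; take $\varrho=(C_0\theta/L)^{1/p}$ and use Lemma 4(a). In each case $N\ge N_0$, and $N\nu/20$ has the stated order. □

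**Interpretation of theorems.** In the range of Theorem 2, the complexity is $\Theta(TS)$. When $1\le\sigma^2/\epsilon^2\le n$, it is $\Theta(\delta B\sigma^2/\epsilon^4)$. Thus the dependence of the TRSGD guarantee on $\epsilon$, $B$ and $\sigma$ cannot be improved by any regularizer, batch size or sample reuse. Its dependence on $\ell$ and $g$ can be replaced by a single factor $\delta$.

Removing $\ell$ entirely relies on the two-sided bound. If only the initial gap $\Delta$ is bounded, Allen-Zhu [2018] obtains the leading term $\tilde O(\delta\Delta\sigma^2/\epsilon^4)$, but linear-span methods need $\Omega(\sqrt{\ell\delta}\,\Delta/\epsilon^2)$ calls even without noise [Zhou and Gu, 2019]. Ascent is of course no way to train a network. Its optimality shows that a gradient norm guarantee under these assumptions does not certify any decrease of the loss.

The two rates in Theorem 3 match the upper bounds of Fang *et al.* [2018] and Birgin *et al.* [2017].

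## 4 A General Reduction

Section 3 uses a monotone chain. We now remove this requirement, at the price of a much larger dimension. We place a given hard function and its negative on opposite caps of a sphere, and then pull the result back to Euclidean space.

### 4.1 A Map to the Sphere

**Lemma 6.** *For all $d\ge2$ and $Q\ge1$ there is a random $C^\infty$ map $\Pi$ from $\mathbb R^{d'}$ to the unit sphere of $\mathbb R^d$, with $d'=d^{O(1)}e^{O(Q)}$ and $\|\nabla^q\Pi\|=O(1)$ for $1\le q\le p+1$, that has the following property. Suppose an algorithm observes $\Pi$ and its derivatives at $Q$ adaptively chosen points and outputs $w$. With probability at least $0.99$, the Jacobian satisfies*
$$\|\nabla\Pi(w)^\top u\|\ge\|u\|/16\quad\text{for all }u\perp\Pi(w).\tag{5}$$

*Proof:* We first build a bounded scalar function whose critical points are hard to find. Let $\alpha(\vartheta)=\sin^2\vartheta\cdot\chi(2-8\cos^2\vartheta)$. It vanishes when $|\cos\vartheta|\ge1/2$. For some absolute integer $K\ge2$,
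$$\cos^2\vartheta\le1-\alpha(\vartheta)^2\le8\cos^2\vartheta,\qquad|\alpha'(\vartheta)|\le\tfrac K4|\cos\vartheta|.$$
Put $J=3Q+\lceil5\log(200d^2)\rceil$ and $K_j=K^{J+1-j}$. For $x\in\mathbb R^J$ and independent uniform phases $s_j$, define
$$\vartheta_j=x_j/K_j-s_j,\qquad P_j=\prod_{a<j}\alpha(\vartheta_a),\qquad\zeta(x)=\sum_{j=1}^JK_jP_j\sin\vartheta_j.$$

Then $|\zeta|\le2K_1$. Since $\sum_{a>j}K_a\le2K_j/K$,
$$|\partial_j\zeta-P_j\cos\vartheta_j|\le\tfrac12P_j|\cos\vartheta_j|.$$
Moreover $\sum_jP_j^2(1-\alpha(\vartheta_j)^2)=1-P_{J+1}^2$. Hence $\|\nabla\zeta\|\le3/2$ everywhere, and $\|\nabla\zeta\|^2\ge1/32$ wherever $P_{J+1}=0$. For $q\ge2$, the product rule bounds the $q$-th derivative of the $j$-th summand by $O(K_j(\sum_{a\le j}K_a^{-1})^q)=O(K_j^{1-q})$. These bounds sum to $O(1)$.

At each query and at the output, expose previously unexposed phases in order until one has $|\cos\vartheta_j|>1/2$. Then $P_{j+1}$ vanishes near that point, so the exposed phases determine the answer. Each exposure is a success with probability $2/3$, independently of the past. We run out of phases only if at most $Q$ of the $J$ trials succeed. By Hoeffding's inequality, $P_{J+1}=0$ at the output except with probability $e^{-2J/9}\le1/(200d^2)$.

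Now let $m=16d^2K_1^2$. Take skew-symmetric $d\times d$ matrices $Y_1,\dots,Y_m$ whose entries above the diagonal are independent copies of $\zeta/\sqrt m$, each with its own variables. In operator norm, $\|Y_a\|\le1/2$. Define
$$\Pi=e^{Y_1}\cdots e^{Y_m}e_1.$$

Differentiate $q$ times along a unit direction $(v_1,\dots,v_m)$. The derivative of $Y_a$ has norm $O(\|v_a\|/\sqrt m)$, and these norms sum to $O(1)$. By Duhamel's formula, every derivative of the exponential at a skew-symmetric matrix has multilinear norm at most 1. The product and chain rules give $\|\nabla^q\Pi\|=O(1)$.

Call $a$ *good* if all copies of $\zeta$ in $Y_a$ have $\|\nabla\zeta\|^2\ge1/32$ at $w$. Each $a$ fails with probability at most $1/200$. So at least $m/2$ indices are good with probability $0.99$.

Fix a good $a$ and a unit vector $u\perp\Pi$. Put $U=e^{Y_1}\cdots e^{Y_{a-1}}$ and $W=U^\top(u\Pi^\top-\Pi u^\top)U$. Both the operator norm of $W$ and the Euclidean norm of its entries above the diagonal equal 1. Moving $Y_a$ with velocity $W$ moves $\Pi$ with velocity
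$$U\Big(\int_0^1e^{tY_a}We^{-tY_a}dt\Big)U^\top\Pi.$$
The integral is within $\|Y_a\|\le1/2$ of $W$, and $UWU^\top\Pi=u$. So this velocity has inner product at least $1/2$ with $u$.

Because $a$ is good, the motion is produced by a velocity of norm at most $\sqrt{32m}$ in the variables of $Y_a$. These variables therefore contribute at least $1/(128m)$ to $\|\nabla\Pi^\top u\|^2$. Summing over good indices proves (5). □

### 4.2 Transferring Lower Bounds

Let $\mathcal H$ be a family of averages $h=\frac1n\sum_ih_i$ of $C^\infty$ functions on $\mathbb R^d$, with $h(0)=0$. On the ball $\|y\|\le2R$, suppose that each $h$ satisfies Assumption 3, $|h|\le B$, and $\|\nabla^qh\|\le L_q$ for $1\le q\le p+1$. Put $L_0=B$. Suppose also that
$$\langle\nabla h(y),y\rangle\ge0\quad\text{for }R\le\|y\|\le2R.\tag{6}$$

Let $\mathcal F$ be the class of averages of $n$ smooth functions, in any dimension, that have variance at most $C\sigma^2$ and satisfy, on the whole space,
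$$|f|\le3B,\qquad\|\nabla^qf\|\le C\sum_{a=0}^qL_aR^{a-q}\quad(1\le q\le p+1).$$

**Theorem 4.** *Let $C$ be a sufficiently large constant and $\epsilon<B/R$. If $Q$ calls find an $(\epsilon/64)$-stationary point on $\mathcal F$ with probability $2/3$, then $2Q$ calls find an $\epsilon$-stationary point on $\mathcal H$ with probability at least $0.65$.*

*Proof:* Draw $\Pi$ from Lemma 6 for $\mathbb R^{d+1}$, and write $\Pi(w/2R)=(y/2R,\,s)$. Fix a smooth, odd, nondecreasing $\varphi$ with $|\varphi|\le1$, such that $\varphi(s)=s$ for $|s|\le1/2$ and $\varphi'(s)=0$ for $|s|\ge3/4$. Set
$$f_i(w)=\varphi(s)\big(2B-h_i(y)+h_i(0)\big).$$
Two calls to $h_i$ simulate one call to $f_i$, and the average is $f=\varphi(s)(2B-h(y))$.

The chain rule gives the required derivative bounds. Integrating Assumption 3 from $0$ to $y$ bounds the variance of $h_i(y)-h_i(0)$ by $4R^2\sigma^2$. Since $\|\nabla s\|=O(1/R)$, the gradient variance is $O(\sigma^2)$. Hence $f\in\mathcal F$.

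View $\varphi(s)(2B-h(y))$ as a function on the sphere of radius $2R$. Let $\hat y=y/\|y\|$, or any unit vector if $y=0$. The derivative along the unit tangent $(s\hat y,-\sqrt{1-s^2})$ is
$$-s\varphi(s)\langle\nabla h(y),\hat y\rangle-\varphi'(s)\sqrt{1-s^2}\;\frac{2B-h(y)}{2R}.$$
Where $\varphi'\ne0$ we have $\|y\|\ge R$, so by (6) the two terms cannot cancel.

If $|s|\le1/2$, the second term has size at least $B/(4R)$. If $|s|\ge1/2$, the first has size at least $|\langle\nabla h,\hat y\rangle|/4$. In that case the derivative along $(v,0)$, for $v\perp\hat y$, also has size at least $|\langle\nabla h,v\rangle|/2$. So the tangential gradient always has norm at least $\frac14\min\{\|\nabla h(y)\|,B/R\}$. Wherever (5) holds,
$$\|\nabla f(w)\|\ge\tfrac1{64}\min\{\|\nabla h(y)\|,\,B/R\}.$$

Run the given algorithm on $f$ and return the $y$ of its output. This point is $\epsilon$-stationary with probability at least $2/3-0.01$. □

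Condition (6) holds for the usual form of a randomized hard instance, namely a $G$-Lipschitz function plus $\frac\mu2\|y\|^2$. One can take $R=G/\mu$, $B=4G^2/\mu$ and $L_1=3G$. The resulting bounded loss has smoothness $O(L_2+\mu)$.

## 5 Conclusion

Under the assumptions used to analyze trajectory regularized SGD, the dimension-free complexity is $\Theta(\delta B\epsilon^{-2}\min\{n,1+\sigma^2\epsilon^{-2}\})$, provided $T\ge C$ and $g\ge C\epsilon\sqrt{\log T}$. A two-sided bound on the loss removes the smoothness constant from the rate but leaves the exponent of $\epsilon$ unchanged, even for randomized algorithms with unrestricted queries.

We claim no matching bound for smaller $g$. Our lower bound also applies to algorithms that must decrease the loss, but we do not show that it is tight for them when $\delta\ll\ell$. We have not determined whether the reduction of Section 4 can be carried out in polynomial dimension.
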